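# Optimal Accelerated Hybrid Variance Reduction for Linearly Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much acceleration can add to hybrid variance reduction in nonconvex stochastic optimization with linear constraints and a nonsmooth weakly convex regularizer. Suppose that each sampled loss has curvature between $-\mu$ and $\Lambda$, the gradient variance is at most $\sigma^2$, and the initial gap is at most $\Delta$. Apart from an additive term $\widetilde\Theta(\sigma^2/\epsilon^2)$, the number of stochastic gradients needed to reach KKT residual $\epsilon$ is, up to absolute constants,
$$
\frac{\Delta}{\epsilon^2}\Big(\sqrt{\Lambda\mu}+\min\Big\{\frac{\mu\sigma^2}{\epsilon^2},\ \frac{\sqrt{\Lambda\mu}\,\sigma}{\epsilon}\Big\}\Big).
$$
For small $\epsilon$, this improves the rate $\Lambda\sigma\Delta/\epsilon^3$ of SPIDER, STORM and hybrid methods by the factor $\sqrt{\Lambda/\mu}$. An accelerated hybrid method attains the bound while using the optimal number $\Theta(\sqrt{\Lambda\mu}\,\Delta/\epsilon^2)$ of sequential rounds. The lower bounds hold for all randomized first-order algorithms. They also close a gap left by Zhou and Gu for finite sums.

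## I. Introduction

Many learning problems couple an expected loss to a structured regularizer through linear constraints:
$$
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f=\mathbb E_\xi f_\xi. \tag{1}
$$
Finite sums are the case where $\xi$ is uniform on $N$ indices. Typical regularizers are the $\ell_1$ norm and SCAD.

Zeng, Bai, Wang and Wang [1] treat (1) by an inexact ADMM whose inner solver combines momentum with the hybrid estimator of [2]. They describe the subproblem by an upper curvature $\Lambda$ and a lower curvature $-\mu$. Their experiments favor the combination, but their analysis gives no rate in which it helps. We identify the best possible gain when such curvature bounds hold for every loss.

### A. Motivation and Related Work

Three lines of work bear on this question. Table I compares the rates for expectations.

- **Recursive estimators.** SARAH [3] led to SPIDER [4], STORM [5] and the hybrid estimator [2]. These use $O(\Lambda\sigma\Delta/\epsilon^3)$ gradients, and ADMM versions appear in [6], [7]. The rate is optimal under mean-square smoothness [8], an assumption that does not distinguish $\mu$ from $\Lambda$.
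- **Proximal point methods.** For small $\mu$, the deterministic cost drops to $\widetilde O(\sqrt{\Lambda\mu}\,\Delta/\epsilon^2)$ [9]. Stochastic versions [10], [11] have a noise term $\mu\sigma^2\Delta/\epsilon^4$.
- **Finite sums.** Accelerated methods use $\widetilde O((N\mu+\sqrt{N\Lambda\mu})\Delta/\epsilon^2)$ gradients [13]. Zhou and Gu [14] proved the lower bound $\Omega(\min\{\sqrt{N\Lambda\mu},\Lambda\}\Delta/\epsilon^2)$ for linear-span methods, leaving a gap for $N>\Lambda/\mu$. The endpoint $\mu=\Lambda$ was settled in [16]. Condat and Richtárik [15] showed that PAGE improves as $\mu$ decreases, so the observation that weak convexity helps recursive estimators on smooth finite sums is theirs.

**Table I.** Leading terms in units of $\Delta/\epsilon^2$, with $\rho=\sigma/\epsilon\ge1$. Logarithms are omitted in the second row only.

| Method | Gradients | Rounds |
|---|---|---|
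| Recursive estimators [2], [4], [5] | $\Lambda\rho$ | $\Lambda$ |
| Accelerated proximal point, combining [9]–[12] | $\sqrt{\Lambda\mu}+\mu\rho^2$ | $\sqrt{\Lambda\mu}$ |
| Theorem 1 (upper bound) | $\sqrt{\Lambda\mu}+\min\{\mu\rho^2,\sqrt{\Lambda\mu}\,\rho\}$ | $\sqrt{\Lambda\mu}$ |
| Theorem 2 (lower bound) | the same | the same |

Our method uses the accelerated iteration of [12], the variance bound of [18], and recursive regularization [10], [19]. Tilted proximal subproblems also appear in [17]. Our lower bounds build on the chains and hidden directions of [20], [21], and on the idea from [8] of placing noise only at the frontier of a chain.

### B. Contributions

We answer two questions.

- *Can momentum and a hybrid estimator reduce the number of samples and the number of iterations at the same time?*
- *What is the best rate that any first-order method can attain?*

**An accelerated hybrid method.** We run the hybrid recursion across subproblems and use momentum inside them. The noise added by a long accelerated move is charged to the decrease that the move produces. This replaces $\Lambda$ by $\sqrt{\Lambda\mu}$ in both counts.

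**Matching lower bounds.** We construct a finite sum with nearly convex components and uniformly bounded noise. It matches the new rate for every ratio $\Lambda/\mu$, with no logarithmic loss. It has only $\Theta(\sigma^2/\epsilon^2)$ components, the smallest possible order identified in the open problem of [8] on hard instances of small cardinality.

**Two further results.** For nonsmooth losses, the new rate lowers the cost of an approximate consensus KKT point from $\epsilon^{-4}$ to $\epsilon^{-7/2}$. We also show that $\sqrt{\Lambda\mu}$ is the order of the critical penalty of classical ADMM with convex $g$.

### C. Notations

Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between lines. We put
$$\kappa=\Lambda/\mu,\qquad \rho=\sigma/\epsilon,\qquad L=2\Lambda .$$
For a batch $S$, $\nabla f_S$ is the average sampled gradient. Every batch is drawn afresh.

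## II. Preliminaries

**Definition 1.** A differentiable function $p$ has *curvature in* $[-\mu,\Lambda]$ if, for all $z$ and $d$,
$$-\tfrac\mu2\|d\|^2\le p(z+d)-p(z)-\langle\nabla p(z),d\rangle\le\tfrac\Lambda2\|d\|^2 .$$

**Assumption 1.**

(a) Every $f_\xi$ has curvature in $[-\mu,\Lambda]$, where $0<\mu\le\Lambda$.

(b) $\mathbb E\nabla f_\xi=\nabla f$, and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

(c) $g$ is real valued and $g+\frac\mu2\|\cdot\|^2$ is convex.

(d) A feasible point $z^0$ with objective gap at most $\Delta$ is given.

Write $z=(x,y)$ and regard $f$ as a function of $z$. Let $h$ be $g$ plus the indicator of the constraint, and let $\varphi=f+h$.

**Definition 2.** A random feasible point $z$ is *$\epsilon$-stationary* if $\mathbb E\operatorname{dist}^2(0,\partial\varphi(z))\le\epsilon^2$, that is,
$$\mathbb E\min_\lambda\big\{\|\nabla f(x)-A^\top\lambda\|^2+\operatorname{dist}^2(B^\top\lambda,\partial g(y))\big\}\le\epsilon^2 .$$

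The tolerance in [1] corresponds to our $\epsilon^2$. A *round* is a group of gradient evaluations that are all specified before any is answered.

We use two standard facts. Under (a), each $\nabla f_\xi$ is $\Lambda$-Lipschitz. If $p$ is convex and $L$-smooth, then
$$\|\nabla p(z)-\nabla p(z')\|^2\le2L\big(p(z)-p(z')-\langle\nabla p(z'),z-z'\rangle\big). \tag{2}$$

## III. The Accelerated Hybrid Method

### A. The Accelerated Inner Update

Each subproblem has the form $\Phi=p+q$. Here $q$ is closed and $\nu$-strongly convex with $\nu\le L$, and
$$p(z)=f(z)+\langle e,z-\bar z\rangle+\tfrac\mu2\|z-\bar z\|^2$$
for a center $\bar z$ and a tilt $e$.

> **Algorithm 1** (inner solver, started at $z_0$). Set $\tau=\frac12\sqrt{\nu/L}$ and $u_0=z_0$. For $t=0,\dots,\lceil4/\tau\rceil-1$:
> 1. Set $\hat z_t=(1-\tau)z_t+\tau u_t$ and form an unbiased estimate $\tilde v_t$ of $\nabla p(\hat z_t)$.
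> 2. Set $u_{t+1}=\arg\min_u\ \langle\tilde v_t,u\rangle+q(u)+L\tau\|u-u_t\|^2$.
> 3. Set $z_{t+1}=(1-\tau)z_t+\tau u_{t+1}$.
>
> Return the last iterate $z^+$.

We use two estimators.

- *Plain, with tolerance $\delta$.* Here $e=0$, $|S|=1+\lfloor\tau\sigma^2/\delta^2\rfloor$, and $\tilde v_t=\nabla f_S(\hat z_t)+\mu(\hat z_t-\bar z)$.
- *Anchored at a vector $v$.* Here $e=v-\nabla f(z_0)$, $|S|=\lceil24/\tau\rceil$, and
$$\tilde v_t=v+\nabla f_S(\hat z_t)-\nabla f_S(z_0)+\mu(\hat z_t-\bar z).$$

The algorithm never needs to know $e$.

### B. The Hybrid Outer Update

> **Algorithm 2.** Set $K=\lceil\mu\Delta/\epsilon^2\rceil$. For $k=0,\dots,K-1$, obtain $z^{k+1}$ from Algorithm 1 with $z_0=\bar z=z^k$, $q=h+\mu\|\cdot-z^k\|^2$ and $\nu=\mu$.
>
> - If $\rho<\sqrt\kappa$, use the plain estimator with $\delta=\epsilon$.
> - If $\rho\ge\sqrt\kappa$, anchor at $v^k$. The vector $v^0$ averages $\lceil\rho^2\rceil$ gradients at $z^0$, and
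> $$v^{k+1}=\alpha\big(v^k+\nabla f_S(z^{k+1})-\nabla f_S(z^k)\big)+(1-\alpha)\nabla f_{S'}(z^{k+1}), \tag{3}$$
> where $\alpha=1-\sqrt\kappa/\rho$ and $|S|=|S'|=M=\lceil11\sqrt\kappa\rho\rceil$.
>
> Return $w^0=z^k$ for a uniformly random $k<K$.

### C. The Final Refinement

Let $J=\lfloor\log_2(2\kappa)\rfloor$, $\nu_j=2^j\mu$ and $\Phi^0=\varphi+\frac{3\mu}2\|\cdot-w^0\|^2$. For $j=0,\dots,J$, apply Algorithm 1 to $\Phi^j$ from $w^j$, with $\bar z=w^0$, $\nu=\nu_j$ and the plain estimator of tolerance $\delta=\epsilon/(J+1)$. Call the result $w^{j+1}$ and set
$$\Phi^{j+1}=\Phi^j+\tfrac{\nu_j}2\|\cdot-w^{j+1}\|^2 .$$
Finally, let $v$ average $1+\lfloor\rho^2\rfloor$ gradients at $w=w^{J+1}$, and output
$$z^{\rm out}=\arg\min_z\ \langle v,z\rangle+h(z)+\Lambda\|z-w\|^2. \tag{4}$$

**Finite-sum variant.** For $N\ge\kappa$, use (3) with $\alpha=1$ and $M=\lceil11\sqrt{\kappa N}\rceil$. Reset $v^k=\nabla f(z^k)$ whenever $\lceil\sqrt{N/\kappa}\rceil$ divides $k$. In the refinement, anchor at $\nabla f(w^j)$, and use $v=\nabla f(w)$ in (4).

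**Remark 1.** Each minimization above is a proximal step on $h$ and uses no samples. Under the condition $\operatorname{Range}(B)\cup\{b\}\subseteq\operatorname{Range}(A)$ of [1], the constraint can be eliminated by substituting
$$x=A^\dagger(b-By)+(I-A^\dagger A)u .$$
In the variables $(u,y)$ we have $h=g$, so each step needs one proximal map of $g$ and linear algebra. The constants $\mu,\Lambda,\sigma^2$ grow by at most the factor $\max\{1,\|A^\dagger B\|^2\}$. Stationarity in these variables gives Definition 2 with $\lambda=A^{\dagger\top}\nabla f(x)$. The proofs use only that $h$ is proper, closed and $\mu$-weakly convex.

## IV. Convergence Analysis

### A. Gradient and Round Complexity

Write $\operatorname{gap}(z)=\Phi(z)-\min\Phi$.

**Lemma 1.** Algorithm 1 takes $O(\sqrt{L/\nu})$ rounds.

(i) With the anchored estimator, it uses $O(L/\nu)$ gradients and $\mathbb E\operatorname{gap}(z^+)\le\frac13\operatorname{gap}(z_0)$.

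(ii) With the plain estimator, it uses $O(\sqrt{L/\nu}+\sigma^2/\delta^2)$ gradients and $\mathbb E\operatorname{gap}(z^+)\le\frac1{16}\operatorname{gap}(z_0)+2\delta^2/\nu$.

**Lemma 2.** Algorithm 2 and its finite-sum variant satisfy $\mathbb E[\Phi^0(w^0)-\min\Phi^0]\le11\epsilon^2/\mu$.

Define
$$\mathcal C=\frac{\mu\Delta}{\epsilon^2}\big(\sqrt\kappa+\min\{\rho^2,\sqrt\kappa\,\rho\}\big),$$
which is the quantity displayed in the abstract.

**Theorem 1.** Let Assumption 1 hold and let $\epsilon^2\le\mu\Delta$. Run with tolerance $\epsilon/C$, the method returns an $\epsilon$-stationary point using
$$O\big(\mathcal C+\rho^2\log^3(2\kappa)\big)\ \text{gradients}\qquad\text{and}\qquad O\big(\sqrt{\Lambda\mu}\,\Delta/\epsilon^2\big)\ \text{rounds and proximal steps}.$$
For a sum of $N\ge\kappa$ terms, the variant needs no variance bound. It uses $O(N\log(2\kappa)+\sqrt{N\Lambda\mu}\,\Delta/\epsilon^2)$ gradients and the same order of rounds.

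The proofs are in Supplementary A and B.

### B. Nonsmooth Losses

**Corollary 1.** Keep Assumption 1(c), (d). Suppose that each $f_\xi$ is $G$-Lipschitz and $\mu$-weakly convex, with an available proximal map. For fixed $G,\mu,\Delta$ and $\epsilon\to0$, $O(\epsilon^{-7/2})$ sampled proximal maps produce a feasible $z=(x,y)$ with the following property. There are points $x_\xi$ and subgradients $\zeta_\xi\in\partial f_\xi(x_\xi)$ such that
$$\|x_\xi-x\|\le\epsilon\ \text{ for all }\xi,\qquad \mathbb E\operatorname{dist}^2\big(0,(\mathbb E_\xi\zeta_\xi,0)+\partial h(z)\big)\le\epsilon^2 .$$

*Proof.* For $\epsilon\le G/(2\mu)$, the Moreau envelope of $f_\xi$ with parameter $\epsilon/G$ has curvature in $[-2\mu,G/\epsilon]$ and lies between $f_\xi-G\epsilon/2$ and $f_\xi$. Its gradient has norm at most $G$. That gradient is a subgradient of $f_\xi$ at the proximal point, which is within $\epsilon$ of $x$. Apply Theorem 1 to the envelopes. ∎

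These are the approximate KKT conditions of the consensus splitting $x_\xi=x$. The same smoothing with the rate $\Lambda\sigma\Delta/\epsilon^3$ gives $\epsilon^{-4}$. The criterion is weaker than stationarity of the Moreau envelope of $\varphi$, for which the optimal subgradient complexity is $\epsilon^{-4}$ [22].

### C. The Penalty Parameter of ADMM

For arbitrary nonconvex $g$, ADMM needs a penalty of order $\Lambda$ [23]. For convex $g$, the geometric mean takes its place.

**Proposition 1.** Let $A=I$, let $g$ be convex, let $f$ have curvature in $[-\mu,\Lambda]$, and let $\inf\varphi>-\infty$. Consider exact ADMM in the order $y,x,\lambda$, with solvable subproblems, penalty $\beta$ and unit dual step.

(i) If $\beta\ge3\sqrt{\Lambda\mu}$, the KKT residuals are square summable.

(ii) If $\mu<\beta<\sqrt{\Lambda\mu}$, some quadratic instance with a unique minimizer has unbounded iterates.

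The proof is in Supplementary E.

## V. Lower Complexity Bounds

An algorithm may now choose any component and any point, and it receives that component's value and gradient. It may be randomized and may revisit components. Its evaluation budget may depend on the problem parameters but not on the dimension.

**Theorem 2.** Let $\epsilon^2\le c\mu\Delta$. Every algorithm that finds an $\epsilon$-stationary point of all instances satisfying Assumption 1 needs, in the worst case,
$$\Omega(\mathcal C+\rho^2)\ \text{gradients}\qquad\text{and}\qquad\Omega\big(\sqrt{\Lambda\mu}\,\Delta/\epsilon^2\big)\ \text{rounds}.$$
For sums of $N\ge\kappa$ terms with no variance bound, it needs $\Omega(N+\sqrt{N\Lambda\mu}\,\Delta/\epsilon^2)$ gradients. These bounds already hold for $g=0$ and the constraint $x=y$.

The main instance has $T$ stages of $n$ coordinates. Component $i$ reveals only coordinate $i$ of the current stage, and half of a stage must be found before the next one opens.

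The difficulty is to keep every component nearly convex. Multiplying a signal of size $\sqrt n$ by a gate $\theta$ creates negative curvature of order $\sqrt n$. We instead place the gate inside a convex function, in the form $\Psi(r\theta-\sqrt n\,s_i)$. The curvature then lies between $-Cr$ and $Cn/r$. The product of these two bounds does not depend on $r$, which produces the geometric mean. The proof is in Supplementary C and D.

## VI. Conclusion

Under curvature bounds on each loss, acceleration and hybrid variance reduction together replace $\Lambda$ by $\sqrt{\Lambda\mu}$, and no first-order method does better. The remaining gap in the gradient count is a power of $\log(2\kappa)$ in the term that does not involve $\Delta$. The upper bound requires weakly convex $g$ and known parameters. It is attained by a proximal splitting method, and we do not know whether a multiplier method can match both counts.

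## VII. Supplementary

### A. Proof of Lemma 1

Let $z^*$ minimize $\Phi$. Define $p_\xi$ like $p$, with $f_\xi$ in place of $f$. Each $p_\xi$ is convex and $L$-smooth. Since $-\nabla p(z^*)\in\partial q(z^*)$, averaging (2) gives
$$\mathbb E_\xi\|\nabla p_\xi(z)-\nabla p_\xi(z^*)\|^2\le2L\operatorname{gap}(z). \tag{5}$$

Let $\ell_t$ be the linearization of $p$ at $\hat z_t$, and let $\eta_t=\tilde v_t-\nabla p(\hat z_t)$. Smoothness and convexity give
$$\Phi(z_{t+1})\le(1-\tau)\Phi(z_t)+\tau(\ell_t+q)(u_{t+1})+\tfrac{L\tau^2}2\|u_{t+1}-u_t\|^2 .$$
The objective in step 2 is $(2L\tau+\nu)$-strongly convex. Compare its values at $u_{t+1}$ and $z^*$, and use $\ell_t(z^*)\le p(z^*)$ and $L\tau^2=\nu/4$. With
$$V_t=\operatorname{gap}(z_t)+\tfrac{\nu(1+2\tau)}4\|u_t-z^*\|^2,$$
we obtain
$$V_{t+1}\le(1-\tau)\operatorname{gap}(z_t)+\tfrac\nu4\|u_t-z^*\|^2-\tfrac{L\tau^2}2\|u_{t+1}-u_t\|^2+\tau\langle\eta_t,z^*-u_{t+1}\rangle .$$
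Because $\tau\le\frac12$, we have $(1-\tau)(1+2\tau)\ge1$ and $V_0\le2\operatorname{gap}(z_0)$. The term $\langle\eta_t,z^*-u_t\rangle$ has conditional mean zero. Young's inequality on the rest of the inner product gives
$$\mathbb E_tV_{t+1}\le(1-\tau)V_t+\mathbb E_t\|\eta_t\|^2/(2L). \tag{6}$$

For the plain estimator, $\mathbb E_t\|\eta_t\|^2\le\delta^2/\tau$. Iterating (6) gives the bound $2e^{-4}\operatorname{gap}(z_0)+2\delta^2/\nu$, which proves (ii).

For the anchored estimator, first note that
$$\|\nabla p_\xi(\hat z_t)-\nabla p_\xi(z_t)\|^2\le L^2\tau^2\|u_t-z_t\|^2\le2LV_t .$$
Split $\nabla p_\xi(\hat z_t)-\nabla p_\xi(z_0)$ at the points $z_t$ and $z^*$, and apply (5) twice. This gives
$$\mathbb E_t\|\eta_t\|^2\le\big(12LV_t+6L\operatorname{gap}(z_0)\big)/|S| .$$
Hence $\mathbb E_tV_{t+1}\le(1-\frac{3\tau}4)V_t+\frac\tau8\operatorname{gap}(z_0)$. The final expected gap is at most $(2e^{-3}+\frac16)\operatorname{gap}(z_0)\le\frac13\operatorname{gap}(z_0)$.

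The counts follow from the batch sizes. ∎

### B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The $k$th subproblem is
$$\Phi_k(z)=\varphi(z)+\langle e_k,z-z^k\rangle+\tfrac{3\mu}2\|z-z^k\|^2 .$$
Put $\Gamma_k=\mathbb E\operatorname{gap}_k(z^k)$ and $E_k=\mathbb E\|e_k\|^2$. All sums below run over $k<K$.

In the plain case $e_k=0$, and Lemma 1(ii) gives
$$\mathbb E\varphi(z^{k+1})\le\mathbb E\varphi(z^k)-\tfrac{15}{16}\Gamma_k+2\epsilon^2/\mu .$$
Summing and using $\Delta\le K\epsilon^2/\mu$ proves the claim.

In the anchored case, $\varphi\le\Phi_k+\|e_k\|^2/(6\mu)$. Lemma 1(i) therefore gives
$$\tfrac23\sum\Gamma_k\le\Delta+\tfrac1{6\mu}\sum E_k. \tag{7}$$
By (5), one sampled difference in (3) has variance at most $4L(\operatorname{gap}_k(z^{k+1})+\operatorname{gap}_k(z^k))$. The expectation of this quantity is at most $11\Lambda\Gamma_k$. Thus
$$E_{k+1}\le\alpha E_k+11\Lambda\Gamma_k/M+(1-\alpha)^2\sigma^2/M .$$
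Our parameters satisfy $E_0\le\epsilon^2$, $(1-\alpha)M\ge11\kappa$ and $(1-\alpha)\sigma^2/M\le\epsilon^2$. Unrolling the recursion and summing yields
$$\sum E_k\le2K\epsilon^2+\mu\sum\Gamma_k. \tag{8}$$
In the finite-sum variant, each term $11\Lambda\Gamma_k/M$ contributes to at most $\sqrt{N/\kappa}$ later errors, so (8) holds there too.

Combining (7) and (8) gives $\sum\Gamma_k\le3K\epsilon^2/\mu$ and $\sum E_k\le5K\epsilon^2$.

It remains to remove the tilt. Split $z-z^k$ at the minimizer of $\Phi_k$. Strong convexity and Young's inequality give
$$\Phi_k(z)-\langle e_k,z-z^k\rangle\ge\min\Phi_k-\|e_k\|^2/\mu-\operatorname{gap}_k(z^k).$$
So the expected untilted gap at $z^k$ is at most $2\Gamma_k+E_k/\mu$. Its average over $k$ is at most $11\epsilon^2/\mu$. ∎

**Proof of Theorem 1.** Let $z_j^*$ minimize the $\nu_j$-strongly convex function $\Phi^j$. Put
$$r_j=\|w^{j+1}-z_j^*\|,\qquad a_j=\nu_j\,\mathbb E\big[\Phi^j(w^{j+1})-\min\Phi^j\big].$$
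The gap of $\Phi^{j+1}$ at $w^{j+1}$ is at most the gap of $\Phi^j$ there. With either estimator, Lemmas 1 and 2 give $a_0\le C\epsilon^2$ and $a_j\le\frac23a_{j-1}+2\delta^2$. Hence $a_j\le C(2/3)^j\epsilon^2+6\delta^2$. Since $\nu_j^2\,\mathbb Er_j^2\le2a_j$, Minkowski's inequality shows that
$$Z:=\mu\|z_0^*-w^0\|+\sum_{j\le J}\nu_jr_j\qquad\text{satisfies}\qquad\mathbb EZ^2\le C\epsilon^2 .$$

Comparing the values of $\Phi^{j+1}$ at $z_{j+1}^*$ and $z_j^*$ gives $\|z_{j+1}^*-w^{j+1}\|\le r_j$. Therefore $\|z_{j+1}^*-z_j^*\|\le2r_j$. Optimality of $z_J^*$ provides $\zeta\in\partial\varphi(z_J^*)$ with
$$\|\zeta\|\le3\mu\|z_J^*-w^0\|+\sum_{j<J}\nu_j\|z_J^*-w^{j+1}\|\le CZ,$$
where we used $\sum_{j\le i}\nu_j\le2\nu_i$. Also $\Lambda\|w-z_J^*\|\le Z$, because $\nu_J>\Lambda$.

By (4), $-v-2\Lambda(z^{\rm out}-w)\in\partial h(z^{\rm out})$. Compare this with $\zeta-\nabla f(z_J^*)\in\partial h(z_J^*)$. Monotonicity of $\partial h+\mu I$ gives
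$$(2\Lambda-\mu)\|z^{\rm out}-z_J^*\|\le\|v-\nabla f(w)\|+3\Lambda\|w-z_J^*\|+\|\zeta\| .$$
Consequently,
$$\operatorname{dist}(0,\partial\varphi(z^{\rm out}))\le\|v-\nabla f(w)\|+3\Lambda\|z^{\rm out}-w\|\le C\big(Z+\|v-\nabla f(w)\|\big).$$
The right side has second moment at most $C\epsilon^2$.

Each of the $K$ outer iterations takes $O(\sqrt\kappa)$ rounds. Its gradient cost is:

- $O(\sqrt\kappa+\rho^2)$ in the plain case;
- $O(\kappa+\sqrt\kappa\rho)=O(\sqrt\kappa\rho)$ in the hybrid case, after an initial batch of size $O(\rho^2)$;
- $O(\sqrt{\kappa N})$ on average for finite sums, after an initial full gradient.

The refinement takes $\sum_jO(\sqrt{L/\nu_j})=O(\sqrt\kappa)$ rounds. It uses $O(\sqrt\kappa+\rho^2(J+1)^3)$ gradients, or $O(N(J+1))$ for finite sums. ∎

### C. Two Hard Instances

Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals one on $[1,\infty)$, and has $\omega'>0$ on $(0,1)$. Since $\omega\ge0$ and $\omega''$ is bounded, $\omega'^2\le C\omega$.

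The variable is $s\in\mathbb R^{n\times T}$, and column $j$ is called *stage* $j$. Define $\gamma_0=1$ and
$$Y_{ij}=1+\sqrt n\,s_{ij},\qquad D_{ij}=Y_{ij}-\operatorname{proj}_{[0,4]}Y_{ij},$$
$$t_j=\frac1n\sum_i\omega(Y_{ij}-2),\qquad\gamma_j=\omega(8t_j-5).$$
We write $Y_i,D_i$ for rows and $\|\cdot\|_n=\|\cdot\|_F/\sqrt n$. For an objective $F$, put $G_{ij}=n\,\partial F/\partial Y_{ij}$, so that $\|\nabla_sF\|=\|G\|_n$.

Along a direction in $s$ whose columns have norms $\delta_j$, the first two derivatives satisfy
$$|\dot t_j|\le C\delta_j,\qquad|\dot\gamma_j|\le C\sqrt{\gamma_j}\,\delta_j,\qquad|\ddot t_j|+|\ddot\gamma_j|\le C\delta_j^2. \tag{9}$$

**Instance I (stochastic).** Let $12\le r\le12\sqrt n$. Define the gate $\theta\in\mathbb R^T$ by
$$\theta_j=\tfrac12\gamma_{j-1}\big(1-\omega(S_j)\big),\qquad S_j=\sum_{l\ge j}\gamma_l .$$
At a given point, let $j_0\ge1$ be the first index with $S_{j_0}\le1$. Then $\theta_j$ vanishes locally for $j<j_0$, and $\sum_{l\ge j_0-1}\gamma_l\le2$. By (9) and Cauchy–Schwarz, $\sum_{l\ge j_0-1}|\dot\gamma_l|\le C\|\delta\|$. The product rule now gives
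$$\|\theta\|_1\le1,\qquad\|\dot\theta\|_1\le C\|\delta\|,\qquad\|\ddot\theta\|_1\le C\|\delta\|^2,\qquad\|\partial\theta/\partial t_j\|_1\le C. \tag{10}$$

For $u\in\mathbb R^T$, let
$$\Psi(u)=\frac1r\max\big\{\langle w,u\rangle-\tfrac12\|w\|^2:\ w\ge0,\ \|w\|\le r\big\}.$$
This function is convex, nondecreasing, $1$-Lipschitz and $(1/r)$-smooth. Its gradient is given by $r\nabla\Psi(u)=u_+\min\{1,r/\|u_+\|\}$.

Put $P(a)=1+\omega((a+2)/6)$. For an absolute constant $C_1$ chosen below, set
$$f_i=\frac1n\sum_{l,j}\Big[\tfrac12D_{lj}^2-C_1\,\omega(2t_j-1)P(Y_{lj})\Big]+\Psi(r\theta-Y_i)-\frac r2\|\theta\|^2,\qquad F=\frac1n\sum_if_i .$$

**Instance II (deterministic).** Let $\psi(a)=\int_{-\infty}^a\min\{1,(4nv-1)_+\}\,dv$ and $Y_{0j}=4\gamma_{j-1}$. The only component is
$$F=\frac1{2n}\sum_{i,j}D_{ij}^2+\sum_{j=1}^T\sum_{i=1}^n\psi(Y_{i-1,j}-Y_{ij})-4\sum_{j=1}^T\gamma_j .$$

**Lemma 3.**

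(a) In Instance I, each $f_i$ has curvature in $[-Cr,C(r+n/r)]$, and $\|\nabla f_i-\nabla F\|\le C\sqrt n$. Instance II has curvature in $[-C,Cn^2]$.

(b) In both instances, $F(0)-\inf F\le CT$, and every component satisfies $|\partial f_i/\partial s_{lj}-s_{lj}|\le C\sqrt n$.

(c) In both instances, $\|\nabla F\|\le1/10$ implies $t_T>1/2$.

*Proof for Instance I.* The first sum in $f_i$ is separable over stages. The stage average of $P(Y_{lj})$ obeys the same derivative bounds as $t_j$, so this sum is $C$-smooth. The last term is $Cr$-smooth by (10).

The map $s\mapsto r\theta-Y_i$ is $(Cr+\sqrt n)$-Lipschitz, and its Jacobian is $Cr$-Lipschitz. Its composition with $\Psi$ therefore has curvature between $-Cr$ and $Cr+(Cr+\sqrt n)^2/r$. The gradient of this composition has norm at most $C\sqrt n$, and it is the only term that depends on $i$. This proves (a). The derivative bound in (b) follows because $|D_{lj}/\sqrt n-s_{lj}|\le3$.

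Monotonicity of $\Psi$ and the identity $\Psi(r\theta)=\frac r2\|\theta\|^2$ give $F(0)\le0$. Taking $w=r\theta$ in the definition of $\Psi$ gives
$$\Psi(r\theta-Y_i)-\tfrac r2\|\theta\|^2\ge-\langle\theta,Y_i\rangle\ge-4-\|D_i\| .$$
Hence $F\ge-2C_1T-5$, which completes (b).

For (c), let $W_i=r\nabla\Psi(r\theta-Y_i)\ge0$ and $\bar W=\frac1n\sum_iW_i$. Differentiation gives
$$G_{ij}=D_{ij}-C_1\omega(2t_j-1)P'(Y_{ij})-W_{ij}/r+\beta_j\,\omega'(Y_{ij}-2), \tag{11}$$
where
$$\beta_j=-2C_1\omega'(2t_j-1)\,\frac1n\sum_lP(Y_{lj})+\Big\langle\bar W-r\theta,\frac{\partial\theta}{\partial t_j}\Big\rangle .$$
Suppose that $\|G\|_n\le1/10$.

*Step 1: $\beta_j\le0$ for every $j$.* If $Y_{ij}<0$, then (11) gives $G_{ij}\le D_{ij}<0$. If $Y_{ij}>4$, it gives $D_{ij}=G_{ij}+W_{ij}/r$. Since $\|W_i\|\le r$, it follows that $\|D\|_n\le\|G\|_n+1\le2$.

We have $\|(r\theta-Y_i)_+\|\le r+\|D_i\|$. The formula for $\nabla\Psi$ then gives
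$$|W_{ij}-r\theta_j|\le|Y_{ij}|+\|D_i\|\le4+2\|D_i\| .$$
So $\|\bar W-r\theta\|_\infty\le8$, whatever the value of $r$.

By (10), the inner product in $\beta_j$ is therefore bounded by a constant independent of $C_1$. It vanishes unless $t_j\in[\frac58,\frac34]$, and on that interval $\omega'(2t_j-1)\ge c$. As $P\ge1$, a large enough $C_1$ makes every $\beta_j\le0$. Consequently,
$$-G_{ij}\ge C_1\omega(2t_j-1)P'(Y_{ij})+W_{ij}/r\qquad\text{whenever }Y_{ij}\le4. \tag{12}$$

*Step 2: every $\gamma_j$ is $0$ or $1$.* Suppose that $t_j\in[\frac58,\frac34]$. At least $n/4$ indices $i$ have $Y_{ij}<3$. At most $n/100$ have $Y_{ij}<-1$, since each of those has $|G_{ij}|>1$. So at least $n/5$ indices have $Y_{ij}\in[-1,3]$, where $P'\ge c$. For large $C_1$, (12) gives $|G_{ij}|\ge1$ at these indices. This contradicts $\|G\|_n\le1/10$.

*Step 3: $\gamma_T=1$.* Otherwise, let $j-1<T$ be the last index with $\gamma_{j-1}=1$. Then $\theta_j=\frac12$, and all other entries of $\theta$ vanish. At least $n/4$ indices $i$ have $Y_{ij}<3$. For each of them, $\|W_i\|\ge r/2-3\ge r/4$, and $W_i$ is supported on entries where $Y_i$ is below $3$. By (12), $\|G\|_n^2\ge1/64$, a contradiction. Thus $\gamma_T=1$, and so $t_T\ge3/4$.

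*Proof for Instance II.* The function $\psi$ is convex, $1$-Lipschitz and $4n$-smooth. The vector of its arguments is a $C\sqrt n$-Lipschitz function of $s$. Its only nonlinear parts are the terms $4\gamma_{j-1}$, which depend on disjoint stages. With (9), this gives (a) and the derivative bound in (b). Also $F(0)\le3$ and $F\ge-4T$.

Put $\phi_{ij}=\psi'(Y_{i-1,j}-Y_{ij})\in[0,1]$ and $\phi_{n+1,j}=0$. The derivative of $F$ with respect to each $\gamma_j$ is nonpositive, so
$$G_{ij}=D_{ij}+n(\phi_{i+1,j}-\phi_{ij})+\beta_j\,\omega'(Y_{ij}-2)\qquad\text{with }\beta_j\le0 .$$
Set $D_{0j}=0$. The entry $D_{ij}$ is a nondecreasing function of $Y_{ij}$, so $\phi_{ij}(D_{i-1,j}-D_{ij})\ge0$. Moreover $D_{ij}\,\omega'(Y_{ij}-2)=0$. Summation by parts gives $\sum G_{ij}D_{ij}\ge\sum D_{ij}^2$, and hence $\|D\|_n\le\|G\|_n$.

Summing $G_{lj}$ over $l\ge i$ now gives $\phi_{ij}\le2\|G\|_n<1$. Therefore $Y_{i-1,j}-Y_{ij}<1/(2n)$. If $\gamma_{j-1}=1$, then all $Y_{ij}$ exceed $3$, and so $t_j=\gamma_j=1$. Induction gives $t_T=1$. ∎

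### D. Proof of Theorem 2

**Hiding the coordinates.** Let $R=C\sqrt n\ge1$ be four times the derivative bound in Lemma 3(b). On $\mathbb R^d$, define
$$\pi(X)=\big(1-\omega(\|X\|/R-1)\big)X .$$
This map is the identity for $\|X\|\le R$. It satisfies $\|\pi\|\le2R$, and its first two derivatives are bounded by $C$ and $C/R$.

Draw independent uniform unit vectors $e_{ij}\in\mathbb R^d$. Replace each $s_{ij}$ by $\langle e_{ij},\pi(X_{ij})\rangle$, and set
$$\hat f_i(X)=f_i(s(X))+\frac{C_2}2\sum_{l,j}\big(\|X_{lj}\|-R/2\big)_+^2,$$
with average $\hat F$. On the range of $s(\cdot)$, every partial derivative of $f_i$ is at most $3R$ in absolute value. The second derivative of $\pi$ therefore adds only $C$ to the curvature. The curvature, noise and gap bounds of Lemma 3 persist up to constants.

We claim that
$$\|\nabla\hat F(X)\|\ge\min\{1,\ \tfrac12\|\nabla F(s(X))\|\}. \tag{13}$$
If some $\|X_{ij}\|>R$, the gradient in that block has norm at least $C_2R/2-CR$. This is at least $1$ for a large absolute constant $C_2$.

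Otherwise, each block gradient has the form $ae_{ij}+\lambda X_{ij}$, where $a=\partial F/\partial s_{ij}$ and $\lambda\ge0$. Its norm is at least $|a|$ unless $\lambda>0$ and $as_{ij}<0$. In that case $\|X_{ij}\|>R/2$, while Lemma 3(b) gives $|s_{ij}|\le R/4$. The distance from $e_{ij}$ to the line through $X_{ij}$ is then at least $\sqrt3/2$, so the norm is at least $|a|/2$. This proves (13).

**Limiting the progress.** A *step* is one evaluation for Instance I and one round for Instance II. We simulate the algorithm while keeping a stage $j^*$ and an index set $I$, initially $1$ and $\emptyset$. The *revealed* vectors are those of the stages before $j^*$, together with $e_{ij^*}$ for $i\in I$. After the queries of a step are chosen, we proceed as follows.

1. Add one index to $I$: the queried component for Instance I, or the smallest missing index for Instance II.
2. Answer the queries with all unrevealed vectors replaced by zero.
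3. If $|I|\ge n/2$, increase $j^*$ by one and empty $I$.

After fewer than $nT/2$ steps we still have $j^*\le T$. Whenever a point is chosen, $|I|<n/2$.

Given the simulated history, the unrevealed vectors are independent and uniform. By Chebyshev's inequality, a block that is unrevealed when a point is chosen has $|Y_{ij}-1|\ge1/(8n)$ there with probability at most $256n^3R^2/d$. Choose $d$ polynomially large in $n$, $T$ and the evaluation budget. With probability at least $1/2$, this event occurs at no query and not at the output.

Suppose that it never occurs. At each chosen point, $t_j<1/2$ for all $j\ge j^*$. So $\gamma_j$ and $\omega(2t_j-1)$ vanish locally for these $j$. The unrevealed entries do not affect any $t_j$, and they have $D_{ij}=0$.

- In Instance I, $r\theta_j-Y_{ij}<0$ for $j>j^*$. Locally, $f_i$ therefore involves no unrevealed entry other than $Y_{ij^*}$.
- In Instance II, every term $\psi$ that joins two unrevealed entries vanishes locally, and so does the first term of each later stage. Only the first unrevealed entry is involved.

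In both cases the entry involved is revealed in item 1. The simulated answers are thus the true answers, and by induction the two runs coincide. The output has $t_T<1/2$. Lemma 3(c) and (13) give $\|\nabla\hat F\|\ge1/20$ there. Hence $\mathbb E\|\nabla\hat F\|^2\ge1/800$, and the same holds for some fixed choice of the vectors $e_{ij}$.

**Scaling.** Let $\vartheta=50\epsilon$, and use the components $(\vartheta^2/\ell)\hat f_i(\ell x/\vartheta)$ with starting point zero. This multiplies gradients by $\vartheta$, curvatures by $\ell$, and the gap by $\vartheta^2/\ell$. Take $T=\lfloor\ell\Delta/(C\vartheta^2)\rfloor$. For $g=0$ and $x=y$, the squared KKT residual is $\|\nabla f\|^2/2$. After fewer than $nT/2$ steps, its expectation is at least $\vartheta^2/1600>\epsilon^2$.

For Instance II, choose $n=\lfloor\sqrt\kappa\rfloor$ and $\ell=\mu/C$. The hypothesis $\epsilon^2\le c\mu\Delta$ ensures $T\ge1$. We obtain $\Omega(\sqrt\kappa\,\mu\Delta/\epsilon^2)$ rounds, and hence as many gradients.

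For Instance I with any $n\ge1$, put $\kappa'=\min\{\kappa,n\}$, $r=12\sqrt{n/\kappa'}$ and $\ell=\mu/(Cr)$. The scaled curvature lies in $[-\mu,\mu\kappa']\subseteq[-\mu,\Lambda]$. If $T\ge1$, the number of gradients is
$$\Omega(nT)=\Omega\Big(\frac{\mu\Delta}{\epsilon^2}\min\{n,\sqrt{n\kappa}\}\Big). \tag{14}$$

There is also a bound $\Omega(n)$. Take $f_i(x)=\frac\mu2\|x\|^2-\vartheta\sqrt n\,\varsigma_ix_i$ with independent random signs $\varsigma_i$. The gap is $\vartheta^2/(2\mu)\le\Delta$. After fewer than $n/2$ evaluations, half of the signs are unknown, so $\mathbb E\|\nabla f\|^2\ge\vartheta^2/2$. If $T=0$, the right side of (14) is $O(n)$. That lower bound therefore holds in all cases.

Taking $n=N$ proves the finite-sum claim. Both stochastic instances have variance at most $Cn\epsilon^2$, so under Assumption 1(b) we may take $n=\lfloor c\rho^2\rfloor$. This gives the remaining terms of $\mathcal C+\rho^2$. If this $n$ is zero, those terms are dominated by the bound from Instance II. ∎

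### E. Proof of Proposition 1

(i) Let $\mathcal L^k$ be the augmented Lagrangian at iterate $k$. Put
$$a_k=\beta(x^{k+1}-x^k),\qquad l_k=\lambda^{k+1}-\lambda^k,\qquad R_k=\|a_k\|^2+\|l_k\|^2 .$$
The updates give
$$\lambda^{k+1}=\nabla f(x^{k+1}),\qquad B^\top(\lambda^{k+1}+a_k)\in\partial g(y^{k+1}),\qquad x^{k+1}+By^{k+1}-b=-l_k/\beta .$$
It therefore suffices to show that $\sum R_k<\infty$.

Let $k\ge1$. Monotonicity of $\partial g$ gives $\langle l_k+a_k-a_{k-1},\,a_k+l_k-l_{k-1}\rangle\le0$. Expanding and dropping a square, we get
$$R_k-R_{k-1}+2\langle a_k,l_k\rangle\le0 .$$
Cocoercivity of $\nabla f+\mu I$ gives
$$\|l_k\|^2\le\tfrac{\Lambda-\mu}\beta\langle a_k,l_k\rangle+\tfrac{\Lambda\mu}{\beta^2}\|a_k\|^2 .$$
Adding the effects of the three updates gives
$$2\beta(\mathcal L^{k+1}-\mathcal L^k)\le-(1-\mu/\beta)\|a_k\|^2+2\|l_k\|^2 .$$
Define $\mathcal P_k=2\beta\mathcal L^{k+1}+\frac{3(\Lambda-\mu)}{2\beta}R_k$. Write $2\|l_k\|^2=3\|l_k\|^2-\|l_k\|^2$ and combine the three inequalities. For $\beta\ge3\sqrt{\Lambda\mu}$, this yields $\mathcal P_k\le\mathcal P_{k-1}-R_k/3$.

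The upper curvature bound gives $2\beta\mathcal L^{k+1}\ge2\beta\inf\varphi-\frac{\Lambda-\beta}\beta\|l_k\|^2$. So $\mathcal P_k\ge2\beta\inf\varphi$, and $\sum R_k$ is finite.

(ii) Take $g=0$, $B=-(1,0)^\top$, $b=0$ and $f(x)=\frac12x^\top Hx$, where $H$ is symmetric with eigenvalues $-\mu$ and $\Lambda$. Start with $\lambda=Hx$. Then ADMM multiplies $x+\lambda/\beta$ at each iteration by $(I+Q)/2$, where
$$Q=\operatorname{diag}(1,-1)\,(\beta I-H)(\beta I+H)^{-1},\qquad\det Q=\frac{(\beta+\mu)(\Lambda-\beta)}{(\beta-\mu)(\Lambda+\beta)} .$$
For $\mu<\beta<\sqrt{\Lambda\mu}$, we have $\det Q>1$.

First orient $H$ so that $H_{11}=0$. Then $(I+H/\beta)(1,0)^\top$ is a fixed vector of $Q$, so the other eigenvalue of $Q$ is $\det Q>1$. Now rotate $H$ slightly so that $H_{11}>0$. The problem acquires a unique minimizer, while $(I+Q)/2$ keeps an eigenvalue larger than one. Starting on a corresponding eigenvector gives unbounded iterates. ∎
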